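# Observers and weak periodic detectability of labeled weighted automata over polycyclic groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang proved that labeled weighted automata over $(\mathbb Q^k,+)$ have computable observers and detectors, and asked what happens over other monoids. We answer this question for all virtually polycyclic groups, a class that contains every solvable subgroup of $\mathrm{GL}_n(\mathbb Z)$. For such a group $G$, the following are equivalent: observers are computable; detectors are computable; weak periodic detectability is decidable; inclusion of rational subsets of $G$ is decidable; $G$ is virtually abelian.

The main step concerns groups of exponential growth. For every algebraic unit $\lambda$ that is not a root of unity, we construct one fixed rational subset $S$ of $\mathbb Z[\lambda]\rtimes\mathbb Z$ such that it is undecidable whether a given rational subset is contained in $S$. No assumption is made on the location of the conjugates of $\lambda$. This contrasts with the Baumslag–Solitar groups $\mathbb Z[1/q]\rtimes\mathbb Z$, where inclusion is known to be decidable.

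## 1 Introduction

### 1.1 Background and motivation

In a labeled weighted automaton, every transition carries an element of a monoid. When an observable event occurs, one sees its label and the product of all weights so far. Detectability asks whether these data identify the current state.

Zhang [17] introduced observers and detectors for this model. These are finite automata that record how state estimates evolve. Zhang computed them over $(\mathbb Q^k,+)$, noted that their computability depends on the monoid, and left other monoids open. Vector weights describe time and displacement. A change of heading, or a linear update of an integer vector, requires noncommutative weights.

**Example 1.** A robot in the plane can take a unit step forward or backward, and can turn by $\pm\vartheta$. A finite automaton controls it, and it reports its position and heading at observable events. Put $\lambda=e^{i\vartheta}$. The weights lie in the group of maps $\xi\mapsto\lambda^n\xi+x$ with $x\in\mathbb Z[\lambda,\lambda^{-1}]$.

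If $\vartheta$ is a rational multiple of $\pi$, this group is virtually abelian and observers are computable. We will see that for $2\cos\vartheta=(1-\sqrt{13})/2$, no algorithm computes them.

### 1.2 Literature review

The weights of the paths between two states form a *rational subset* of the weight group. An observer has to detect that a weight is possible for one state and impossible for the others. The relevant algebraic problem is therefore inclusion of rational subsets.

Emptiness of Boolean combinations of rational subsets is decidable in finitely generated virtually abelian groups, by Presburger arithmetic [7]. Cadilhac, Chistikov and Zetzsche [4] proved the same for $\mathrm{BS}(1,q)=\mathbb Z[1/q]\rtimes\mathbb Z$, $q\ge2$.

Bazhenova [2] and Roman'kov [14] showed that a polycyclic group whose rational subsets form a Boolean algebra is virtually abelian. This does not settle decidability, since the rational subsets of $\mathrm{BS}(1,q)$ do not form a Boolean algebra either [4].

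Two known sources of undecidability apply to some polycyclic groups. One is a submonoid $\{a,b\}^*\times\mathbb N$, through Ibarra's theorem [9]; see also [5]. The other is a sufficiently large nilpotent subgroup, in which even membership is undecidable [10, 12].

Neither source applies to $\mathbb Z[\lambda]\rtimes\mathbb Z$, where nontrivial elements have abelian centralizers. Neither applies to the Heisenberg group, which has polynomial growth and, by Bodart [3], decidable rational subset membership.

We borrow several ideas:

- Viewing an automaton over a semidirect product as a cursor that writes digits is taken from [4].
- Our mirror test was suggested by the folded golden-ratio expansions of integers of Frougny and Sakarovitch [6].
- Recognizing the erroneous encodings of computations is a classical method [8].
- Obtaining squares from second differences is Büchi's idea; see [1].

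### 1.3 Contributions of the paper

The notions in the following statement are defined in Sections 2 and 3.1.

**Theorem 1.** *For a virtually polycyclic group $G$, the following are equivalent.*

1. *$G$ is virtually abelian.*
2. *Observers of labeled weighted automata over $G$ are computable.*
3. *Detectors of labeled weighted automata over $G$ are computable.*
4. *Weak periodic detectability over $G$ is decidable.*
5. *Weak detectability along an infinite observation over $G$ is decidable.*
6. *Inclusion (equivalently, equality) of rational subsets of $G$ is decidable.*

The main contribution is Theorem 2, which treats $\mathbb Z[\lambda]\rtimes\mathbb Z$ for every algebraic unit $\lambda$ that is not a root of unity. It allows complex conjugates, conjugates on the unit circle, and incommensurable expansion rates. Theorem 3 treats the Heisenberg group by a separate argument. We do not classify strong detectability or strong periodic detectability.

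| Weight group | Inclusion, weak periodic detectability | Observer, detector |
|---|---|---|
| finitely generated virtually abelian | decidable ([7], Prop. 1) | computable |
| any other virtually polycyclic group | undecidable (Thm. 1) | uncomputable |
| $\mathrm{BS}(1,q)$, $q\ge2$ (not polycyclic) | decidable ([4], Prop. 1) | computable |

## 2 Preliminaries

### 2.1 Notation

We let $\mathbb N$ contain $0$. Groups are finitely generated, and their elements are given as words in the generators. A group is *polycyclic* if it has a finite subnormal series with cyclic factors. It has a property *virtually* if a subgroup of finite index has it. The *Heisenberg group* $H$ is $\mathbb Z^3$ with the product
$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+ba').$$

We write $X^*$ for the submonoid generated by $X$, and $\langle x\rangle$ for the subgroup generated by $x$. A subset of $G$ is *rational* if it is the set of products along the accepting paths of a finite automaton with edge labels in $G$. Rational subsets are effectively closed under union, product, star and homomorphic images. In $\mathbb Z^k$ they are effectively the Presburger-definable sets [7].

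**Problem 1 (inclusion in $G$).** Given automata for rational subsets $R,S\subseteq G$, decide whether $R\subseteq S$.

Inclusion and equality reduce to each other. Undecidability in a subgroup implies undecidability in the whole group.

### 2.2 Two undecidable problems

We regard a word over $\Omega\times\Omega$ as a pair $(u^1,u^2)$ of equally long words over $\Omega$. A *factor* is a contiguous subword.

**Lemma 1.** *There are a Turing machine with undecidable halting problem and an alphabet $\Omega$ with a letter $\diamond$ such that the following holds. From each input one can compute a regular language $L\subseteq(\Omega\times\Omega)^+$ with these properties.*

*(i) If the machine halts, there are $(u^1,u^2)\in L$, a word $v$ with exactly one $\diamond$, and $m\ge1$ such that $u^1_i=v_i$ and $u^2_i=v_{i+m}$ for $1\le i\le|u^1|$.*

*(ii) If both components of some pair in $L$ are factors of a word with exactly one $\diamond$, then the machine halts.*

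*Proof.* Fix a deterministic machine with a one-sided tape and undecidable halting problem that always makes at least two steps. Let $L$ consist of the pairs
$$u^1=\#\,C_0\diamond C_1\,\#\cdots\#\,C_T\,\#,\qquad u^2=\diamond\,C'_0\,\#\,C'_1\,\#\cdots\#\,C'_T\,\#\qquad(T\ge1).$$
Here $C_0$ is the initial configuration padded with blanks, $C'_i$ is the successor of the configuration $C_i$ and has the same length, and $C'_T$ is halting. This language is regular.

A halting computation gives (i), with $v=\#C_0u^2$ and $m=|C_0|+1$. In (ii), the occurrences of $\diamond$ in the two factors coincide. Hence $C_{i+1}=C'_i$ for all $i<T$. ∎

The next lemma is an elementary substitute for Büchi's problem.

**Lemma 2.** *It is undecidable whether a finite system of conditions $\ell(\xi)\in T$ has a solution $\xi\in\mathbb Z^k$. Here each $\ell$ is a homogeneous integer linear form, and each $T$ is a singleton, $\mathbb N$, the set of squares, or $\{2,4,8,\dots\}$.*

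*Proof.* Such systems express constants, linear equations and linear inequalities. By the undecidability of Hilbert's tenth problem [11], it suffices to express $y=x^2$ for $x\in\mathbb N$. Introduce $u,w,Y_0,Y_1,Y_2$ and require:

- $u$ and $w$ are powers of two, $u\ge16$, $u\ge2x$, $w\ge2u$, and $w+2u+1$ is a square;
- for $i=0,1,2$, we have $Y_i\ge w$, and both $Y_i$ and $Y_i+2(u+ix)+1$ are squares;
- $2y=Y_0-2Y_1+Y_2$.

If $y=x^2$, take $u$ large, $w=u^2$ and $Y_i=(u+ix)^2$.

Conversely, let $w+2u+1=z^2$ with $z>1$. Then $2u$ divides $(z-1)(z+1)$, so $u$ divides one of the factors and $z\ge u-1$. Hence $w\ge u^2-4u\ge(u-4)^2$.

Write $Y_i=v^2$ and $Y_i+2(u+ix)+1=v'^2$ with $v,v'\ge0$. The number $v'-v$ is positive and odd. If it were at least $3$, then $v'^2-v^2\ge6v+9\ge6u-15>4u+1$, which is impossible. So $v'=v+1$ and $v=u+ix$. This gives $y=x^2$. ∎

### 2.3 Labeled weighted automata over groups

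Following [17], a *labeled weighted automaton* $\mathcal A$ over $G$ has a finite state set $Q$, initial states $Q_0\subseteq Q$, and finitely many transitions. Each transition has a weight in $G$. It is either *unobservable*, or *observable* with a label in a finite alphabet. Initial weights are normalized to $1$.

The *observation* of a path from $Q_0$ lists, for each observable transition, its label and the product of all weights up to and including that transition. The *estimate* of a finite observation is the set of end states of those paths that produce it and use only transitions of weight $1$ after their last observable transition. For the empty observation, all transitions of the path must have weight $1$.

## 3 Main results

### 3.1 The definitions of observer, detector and detectability

Let $x\subseteq Q$, let $o$ be a label, and let $q\in Q$. Consider the paths from $x$ to $q$ that consist of unobservable transitions, then one transition labeled $o$, then unobservable transitions of weight $1$. Their weights form an effectively rational set $W(x,o,q)$. Put
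$$\operatorname{next}(x,o,g)=\{q\mid g\in W(x,o,q)\}.$$
Suppose an observation has estimate $x$ and last weight $g$, with $g=1$ if it is empty. Since $G$ is a group, appending $(o,g')$ gives the estimate $\operatorname{next}(x,o,g^{-1}g')$.

**Definition 1 ([17]).** The *pre-observer* has the nonempty estimates as states, and a transition labeled $(o,g)$ from $x$ to each nonempty set $\operatorname{next}(x,o,g)$.

The *pre-detector* has as states the initial estimate and all sets of one or two states. Under $(o,g)$ it moves from $x$ to $\operatorname{next}(x,o,g)$ if this is a singleton, and to each of its two-element subsets otherwise.

Both start at the estimate of the empty observation. An *observer* (respectively, *detector*) keeps finitely many of these transitions, including at least one for each ordered pair of states joined by a transition.

**Definition 2.** $\mathcal A$ is *weakly periodically detectable* (WPD) [17] if it has no infinite path from $Q_0$, or if it has such a path and a bound $t$ with the following property. Every finite prefix extends along the path, by fewer than $t$ observable transitions, to a prefix whose observation has a singleton estimate.

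$\mathcal A$ is *weakly detectable along an infinite observation* ($\mathrm{WD}^\infty$) if some path from $Q_0$ has an infinite observation whose sufficiently long finite prefixes all have singleton estimates.

Weak detectability as defined in [17] holds vacuously whenever an unobservable cycle is reachable. The variant $\mathrm{WD}^\infty$ excludes such witnesses.

### 3.2 Detectability and rational subsets

**Proposition 1.** *Let $G$ be a finitely generated group.*

*(i) If emptiness of Boolean combinations of rational subsets of $G$ is decidable, then observers and detectors are computable, and WPD and $\mathrm{WD}^\infty$ are decidable.*

*(ii) Each of these four conclusions implies that inclusion in $G$ is decidable.*

*Proof.* (i) The set $\{g\mid\operatorname{next}(x,o,g)=x'\}$ is a Boolean combination of the sets $W(x,o,q)$. We can test whether it is empty, and otherwise find an element by enumeration. This computes an observer and a detector.

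Now $\mathcal A$ is WPD exactly when one of the following holds:

- there is no infinite path from $Q_0$;
- the observer reaches a singleton $\{q\}$, and an infinite unobservable path starts at $q$;
- the observer has a reachable cycle through a singleton.

Indeed, a witness with a finite observation gives the second condition, and conversely. A witness with an infinite observation visits some singleton twice, which gives the third. Conversely, a cycle through $\{q\}$ lifts to a cycle of $\mathcal A$ at $q$, and this cycle can be repeated forever.

By the same argument, $\mathrm{WD}^\infty$ holds exactly when the observer has a reachable cycle of singletons.

(ii) Given $R$ and $S$, we may assume $R\ne\emptyset$. Take disjoint automata for them, each with one initial state, and make all their transitions unobservable. Add states $f,f_1,f_2$. Add transitions from the final states for $R$ to $f$, from the final states for $S$ to both $f_1$ and $f_2$, and a loop at each new state. All new transitions have label $o$ and weight $1$.

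The initial estimate has at least two states. After $(o,g)\cdots(o,g)$, the estimate contains $f$ iff $g\in R$, contains $f_1,f_2$ iff $g\in S$, and contains nothing else. So $R\not\subseteq S$ is equivalent to WPD and to $\mathrm{WD}^\infty$. It is also equivalent to the existence of a transition from the initial state to $\{f\}$ in any observer or detector. ∎

### 3.3 Undecidability for groups of exponential growth

Let $\lambda$ be an algebraic unit that is not a root of unity, and put $O=\mathbb Z[\lambda]=\mathbb Z[\lambda^{-1}]$. Let $G_\lambda=O\rtimes\mathbb Z$, with
$$(x,n)(x',n')=(x+\lambda^nx',\,n+n').$$
Think of $n$ as a cursor. Right multiplication by $(0,\pm1)$ moves it, and right multiplication by $(d,0)$ adds the digit $d$ at its position.

**Theorem 2.** *There is a fixed rational subset $S\subseteq G_\lambda$ such that it is undecidable whether a given rational subset $R\subseteq G_\lambda$ is contained in $S$.*

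The idea is as follows. An automaton guesses a copy $w$ of a digit string $x$, and changes it on an interval $[z,p]$. An expanding embedding of $w-x$ measures $p$, and a contracting embedding measures $z$. Requiring the two measurements to be comparable is a rational condition, and it makes $z$ a mirror image of $p$.

The mirror can be placed at the initial or at the final cursor position, and two mirrors suffice for Lemma 1. The difficulty is that the automaton cannot read $x$. We must force its guess to be correct outside $[z,p]$.

#### 3.3.1 Choice of constants

For $y\in O\otimes\mathbb R$, let $\|y\|=\max_\varphi|\varphi y|$, where $\varphi$ ranges over the embeddings $\mathbb Q(\lambda)\to\mathbb C$. Call $|\varphi\lambda|$ the *modulus* of $\varphi$. Call $\varphi$ *expanding* or *contracting* if its modulus is greater or less than $1$.

The moduli have product $1$. By Kronecker's theorem they are not all $1$, so both kinds of embedding occur. Since $G_\lambda\cong G_{\lambda^{-1}}$, we may assume that one of two cases holds.

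- **Case I.** All expanding embeddings have the same modulus, and so do all contracting embeddings.
- **Case II.** Two expanding embeddings have different moduli.

Let $\sigma$ be an expanding embedding of least modulus, and let $\tau$ be a contracting embedding of least modulus. Put
$$\alpha=\log|\sigma\lambda|,\qquad\alpha'=\log\|\lambda\|,\qquad\beta=-\log|\tau\lambda|,\qquad\kappa=\alpha/\beta .$$
In Case I, since the moduli have product $1$, we have $\kappa=k_1/k_2$ for positive integers $k_1,k_2$. In Case II, $\alpha'>\alpha$. The *mirror image* of $p$ in the center $c$ is
$$\mu_c(p)=c-\kappa(p-c).$$

Identify the disjoint union of $\Omega$ and $\Omega\times\Omega$ with $\{1,\dots,\nu\}$. Fix a rounding map $y\mapsto\lfloor y\rceil$ from $O\otimes\mathbb R$ to the lattice $O$, with $\|y-\lfloor y\rceil\|\le c_0$. Let $\mathbf e\in O\otimes\mathbb R$ satisfy $\sigma\mathbf e=1$ and $\varphi\mathbf e=0$ for $\varphi\notin\{\sigma,\bar\sigma\}$. Make the following choices, in order.

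1. Let $D$ be the finite set $\{d\in O\mid\|d\|\le\nu+c_0(1+\|\lambda\|)\}$, and put $A=2\nu+c_0(1+\|\lambda\|)$.
2. Put $\theta=\min(e^\alpha,e^\beta)$ and $\zeta=\sum_{j\ge0}\theta^{-j}$. Take an integer $K\ge A\zeta+c_0+1$, and put $s=\lfloor K\mathbf e\rceil$.
3. Take an integer $N\ge1$ with $2K\zeta\theta^{-N}\le\frac12$. Put $M=e^{\beta N}$, $c_1=6M^2$ and $c_2=\log(8c_1K\zeta)$.
4. Take an integer $r\ge N$ with $\min(\alpha,\beta)\,r>c_2+2$. In Case II, also require $(\alpha'-\alpha)r>c_2$.
5. Take an integer $g\ge2r$ with $e^{\alpha g}\ge4M$. In Case I, also require $k_2\mid g$ and $g/k_2\ge2(1+\kappa)r$.

These constants depend only on $\lambda$ and $\Omega$, so the reduction need not compute them.

There is a rational subset $B$ of $(O,+)$ such that, for $y\in O$,
$$\|y\|\le c_1\min(|\sigma y|,|\tau y|)\ \Longrightarrow\ y\in B\ \Longrightarrow\ \|y\|\le2c_1\min(|\sigma y|,|\tau y|).\tag{1}$$
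Indeed, the real unit vectors satisfying the first inequality form a compact subset of the interior of the cone defined by the second. Cover this subset by finitely many rational polyhedral cones inside that cone, and let $B$ consist of their lattice points. By Gordan's lemma, $B$ is a finite union of finitely generated monoids.

#### 3.3.2 The mirror test

A finitely supported sequence $x=(x_i)_{i\in\mathbb Z}$ in $O$ has the value $\sum_i x_i\lambda^i$, which we also denote by $x$. The *grid* is $r+g\mathbb Z$. A *tape* is such a sequence with digits in $\{0,\dots,\nu\}$ that vanishes off the grid. Its nonzero digits are its *marks*. Put
$$T=\begin{cases}(g/k_2)\mathbb Z&\text{in Case I},\\ \{z\in\mathbb Z\mid N\le (z-r)\bmod g\le g-1\}&\text{in Case II}.\end{cases}$$
Every $z\in T$ is off the grid and at least $N$ above the preceding grid point. For $c,p\in g\mathbb Z$, the point $\mu_c(p)$ is within $N$ of $T$.

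**Definition 3.** Let $z\in T$ and $p\in g\mathbb Z$ with $p-z\ge N$. A *probe with ends $(z,p)$* is a sequence $w$ that agrees with some tape outside $[z,p]$ and satisfies
$$w_z=K,\qquad w_p=s,\qquad w_i\in D\quad(z<i<p).$$

**Lemma 3 (existence).** *Let $x$ be a tape, and let $c,p\in g\mathbb Z$ with $p>c$. There is a probe $w$ with ends $(z,p)$ that agrees with $x$ outside $[z,p]$ and satisfies $|z-\mu_c(p)|\le N$ and $w-x\in\lambda^cB$.*

*Proof.* Choose $z\in T$ within $N$ of $\mu_c(p)$, and put $X=e^{\alpha(p-c)}\ge4M$. Then $X/M\le e^{\beta(c-z)}\le XM$. In particular, $z<c$. Let
$$y=\lfloor K\lambda^{p-c}\mathbf e\rceil+K\lambda^{z-c}.$$
Since $\tau$ has least modulus, $\|\lambda^{z-c}\|=e^{\beta(c-z)}$. Therefore
$$\|y\|\le3KXM,\qquad|\sigma y|\ge KX-c_0-K\ge\frac{KX}2,\qquad|\tau y|\ge\frac{KX}M-c_0\ge\frac{KX}{2M}.$$
So $y\in B$ by (1).

Put $\rho_i=\lfloor K\lambda^{p-i}\mathbf e\rceil$ and $d_i=\rho_i-\lambda\rho_{i+1}$. Then $\|d_i\|\le c_0(1+\|\lambda\|)$, and telescoping gives
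$$\lambda^cy=s\lambda^p+\sum_{c\le i<p}d_i\lambda^i+K\lambda^z .$$
Add these digits to those of $x$. Since $x_z=x_p=0$, the result is the required probe. ∎

Let
$$P=\{p\in g\mathbb Z\mid\operatorname{dist}(\alpha p,\beta g\mathbb Z)\le1\}.$$
This set contains $0$. It has bounded gaps, because the return times of a circle rotation to a neighborhood of $0$ have bounded gaps.

**Lemma 4 (rigidity).** *Let $x$ be a tape, $w$ a probe with ends $(z,p)$, and $c\in g\mathbb Z$. Suppose that $w-x\in\lambda^cB$.*

*(i) $w_i=x_i$ for all $i>p$.*

*(ii) If $c,p\in P$, then also $w_i=x_i$ for all $i<z$, and $|z-\mu_c(p)|\le c_2/\beta$.*

*Proof.* Put $\delta_i=w_i-x_i$ and $y=\lambda^{-c}(w-x)$. Let $h\ge p$ and $l\le z$ be the largest and smallest positions with $\delta_i\ne0$. Every $\delta_i$ has norm at most $2K$, and those with $z<i<p$ have norm at most $A$. We claim that
$$\tfrac12\le\frac{|\sigma y|}{e^{\alpha(h-c)}}\le2K\zeta,\qquad\tfrac12\le\frac{|\tau y|}{e^{\beta(c-l)}}\le2K\zeta.\tag{2}$$
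The upper bounds follow by summing geometric series.

If $h=p$, the first quotient is at least $(K-c_0)-A\zeta-2K\zeta\theta^{-N}\ge\frac12$. The last term accounts for all positions at or below $z$.

If $h>p$, then $h$ is on the grid, $\delta_h$ is a nonzero integer, and all other nonzero digits are at least $N$ positions lower. So the quotient is at least $1-2K\zeta\theta^{-N}\ge\frac12$. This argument applies to every expanding embedding, so
$$h>p\ \Longrightarrow\ \|y\|\ge\tfrac12e^{\alpha'(h-c)}.\tag{3}$$

The lower bound for $\tau$ is proved in the same way. Either $l=z$ and $\delta_l=K$, or $l$ is a grid point carrying a nonzero integer at least $N$ positions below all other nonzero digits. This proves (2).

From (1) and (2) we obtain
$$|\alpha(h-c)+\beta(l-c)|\le c_2.\tag{4}$$

*Case I.* Put $\omega=\beta g/k_2\ge2(\alpha+\beta)r$. Both $\alpha g\mathbb Z$ and $\beta T$ lie in $\omega\mathbb Z$. If $h>p$ or $l<z$, the expression inside the absolute value in (4) is congruent modulo $\omega$ to $\alpha r$, $\beta r$ or $(\alpha+\beta)r$. Each of these has distance more than $c_2$ from $\omega\mathbb Z$. Hence $h=p$ and $l=z$.

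*Case II.* Suppose that $h>p$. Then $h-c\equiv r\pmod g$, so $h-c\ge r$ or $h-c\le-r$. In the first situation, (1), (2) and (3) give $(\alpha'-\alpha)r\le c_2$, contrary to the choice of $r$. In the second, $l<h\le c-r$, which contradicts (4). Hence $h=p$.

Now let $c,p\in P$ and suppose that $l<z$. Then $\beta(l-c)\in\beta r+\beta g\mathbb Z$, while $\alpha(p-c)$ is within $2$ of $\beta g\mathbb Z$. Since $g\ge2r$, the left side of (4) is at least $\beta r-2>c_2$, a contradiction. Hence $l=z$.

In both cases, (4) with $h=p$ and $l=z$ says that $\beta|z-\mu_c(p)|\le c_2$. ∎

#### 3.3.3 Proof of Theorem 2

Choose $E$ such that every real number is within $E$ of $P$. Fix an integer $\Lambda\ge2N$ with
$$\Lambda/2>(1+2\kappa)E+g+c_2/\beta.\tag{5}$$

**The set $S$.** For $j=1,2$, call a probe $w$ with ends $(z,p)$ *$j$-bad* if $w_{p+r}$ is a pair $(e_1,e_2)\in\Omega\times\Omega$ and no digit $w_i$ with $z-\Lambda\le i<z$ equals $e_j$. Let $W_j\subseteq O$ be the set of values of $j$-bad probes.

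Read upward from a multiple of $g$, the digit strings of $j$-bad probes form a regular language. Indeed, their definition involves only finitely many digits, residues modulo $g$, and bounded distances. An automaton over $G_\lambda$ can move to any multiple of $g$, write such a string, and then move anywhere. So $W_j\times\mathbb Z$ is rational.

Multiplying by $(-B)\times\{0\}$ on the right or on the left shows that the following set is rational:
$$S=\{(x,n)\mid n<0\}\ \cup\ \{(x,n)\mid x\in W_1-\lambda^nB\}\ \cup\ \{(x,n)\mid x\in W_2-B\}.$$
Thus $j=1$ uses the center $n$, and $j=2$ uses the center $0$. The set $S$ does not depend on the input.

**The set $R$.** Given $L$ from Lemma 1, let $R$ consist of all $(x^-+x^+,n)$ with $n\in g\mathbb Z$ and tapes $x^-,x^+$ as follows.

- The marks of $x^-$ are at negative positions. Read downward, they spell a word over $\Omega$ with exactly one $\diamond$. Consecutive marks have distance in $[9\Lambda,11\Lambda]$.
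- The marks of $x^+$ are above $n+g$. Read upward, they spell a word of $L$. Consecutive marks have distance in $[9\Lambda/\kappa,11\Lambda/\kappa]$.

An automaton for $R$ is computable from $L$. It walks down from $0$ writing $x^-$, moves to an arbitrary position, walks down writing $x^+$, and continues down to $n$.

We show that $R\not\subseteq S$ if and only if the machine halts.

**"Only if".** Let $(x,n)\in R\setminus S$. Then $n\ge0$, so $x=x^-+x^+$ is a tape. Let $x^-$ spell $v$, and let $x^+$ spell $(u^1,u^2)$ with its $i$-th mark at $p_i+r$. Fix $j$ and its center $c$. Note that $p_i>c$.

Apply Lemma 3 to $c$ and $p_i$. The resulting probe is not $j$-bad, because $(x,n)\notin S$. Hence $x^-$ has a mark $u^j_i$ in the interval
$$[\mu_c(p_i)-\Lambda-N,\ \mu_c(p_i)+N].$$
This interval has length at most $2\Lambda$. Passing from $i$ to $i+1$ shifts it down by an amount between $9\Lambda$ and $11\Lambda$. So the mark found for $i+1$ lies between $7\Lambda$ and $13\Lambda$ below the mark found for $i$.

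These two marks must be consecutive in $x^-$, because two gaps add up to at least $18\Lambda$. Thus $u^j$ is a factor of $v$ for $j=1,2$, and the machine halts by Lemma 1(ii).

**"If".** Take $u^1,u^2,v,m$ from Lemma 1(i), and a large integer $J$. Choose

- $n\in P$ within $E$ of $10\Lambda m/(1+\kappa)$;
- $p_i\in P$ within $E$ of $10\Lambda(i+J)/\kappa$, for $1\le i\le|u^1|$;
- grid points $q_i$ within $g$ of $-10\Lambda(i+J-m)-\Lambda/2$, for $1\le i\le|v|$.

Let $x$ have the mark $(u^1_i,u^2_i)$ at $p_i+r$ and the mark $v_i$ at $q_i$. By (5), we have $n\ge0$, and $(x,n)\in R$ for large $J$. Moreover,
$$\mu_n(p_i)-q_i\quad\text{and}\quad\mu_0(p_i)-q_{i+m}\quad\text{are within }(1+2\kappa)E+g\text{ of }\Lambda/2.\tag{6}$$

Suppose that $(x,n)\in S$. Then $w-x\in\lambda^cB$ for some $j$-bad probe $w$ with ends $(z,p)$, where $c\in\{n,0\}\subseteq P$ is the corresponding center. By Lemma 4(i), $x_{p+r}=w_{p+r}$ is a pair. So $p=p_i$ for some $i$, and $p\in P$.

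By Lemma 4(ii), $w$ agrees with $x$ below $z$, and $|z-\mu_c(p_i)|\le c_2/\beta$. By (5) and (6), the window $[z-\Lambda,z)$ contains $q_i$ if $j=1$, and contains $q_{i+m}$ if $j=2$. The digit there is $u^j_i$. This contradicts the badness of $w$. ∎

### 3.4 Undecidability for the Heisenberg group

**Theorem 3.** *Inclusion of rational subsets of $H$ is undecidable.*

This group has polynomial growth, so it has no tapes of the preceding kind. We instead store the unknowns of Lemma 2 as the remainders $h_{i-1}-Ch_i^2$ in a chain of approximate square roots.

Fix a system in $k$ unknowns as in Lemma 2, and add the trivial condition $0\in\{0\}$. Let $\gamma^\circ$ be $4$ plus the largest absolute value of a coefficient of its forms. Put $\Gamma=2\gamma^\circ$, and take an even $C\ge3(\Gamma+1)$. Throughout, $\gamma$ and $\gamma_i$ denote integers in $[4,\Gamma]$. Constants in $O(\cdot)$ depend only on the system.

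We work in $\mathbb Z^3$ with the product
$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+2Cba').$$
This group embeds effectively in $H$ by $(a,b,c)\mapsto(2Ca,b,c)$. Put $\mathbf y=(0,1,0)$ and $\mathbf z=(0,0,1)$.

For a subset $X$, let $\overline X$ be its projection to the first and third coordinates. Call $X$ *tame* if it is rational and its elements $(b,h,F)$ satisfy $|h|\le b$ and $|F|\le Cb^2+O(b+1)$.

#### 3.4.1 Rational building blocks

Direct multiplication shows that the following sets are as described, and that they are tame:
$$\begin{aligned}
I&=(1,1,C)^*\{(1,0,e)\mid0\le e\le2C\}^*\\
&=\{(b,\,b-m,\,C(b^2-m^2)+e)\mid0\le m\le b,\ 0\le e\le2Cm\},\\
U&=(C,1,C^2)^*\{(j,0,j^2)\mid0\le j<C\}=\{(b,\lfloor b/C\rfloor,b^2)\mid b\ge0\},\\
V_1&=(1,0,0)^*\{(1,1,2C),(1,1,3C)\}\{(1,1,C),(1,1,2C),(1,1,3C)\}^*\\
&=\{(b,p,C(p^2+e))\mid1\le p\le b,\ 1\le e\le2p\},\\
V_2&=(1,0,0)^*(1,1,2C)^2(1,1,2C)^*(1,0,0)^*\\
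&=\{(b,p,Cp(p+1+2m))\mid p\ge2,\ m\ge0,\ p+m\le b\}.
\end{aligned}$$
The set $\overline I$ contains every $(b,F)$ with $b\ge0$ and $0\le F\le Cb^2$. The numbers $p^2+e$ in $V_1$ are exactly the positive nonsquares. The numbers $p(p+1+2m)$ in $V_2$ are exactly the positive even numbers with an odd divisor greater than $1$.

We use four kinds of automorphisms. They send $(a,b,c)$ to
$$(b,a,2Cab-c),\qquad(a+jb,b,c+jCb^2),\qquad(a,b,c+ja),\qquad(a,-b,-c),$$
where $j\in\mathbb Z$. In particular, the following sets are tame:
$$X^+=U\mathbf z,\qquad X^-=\{(b,-h,-1-F)\mid(b,h,F)\in I\},$$
$$E_0=\{(b,h,F+2b+1)\mid(b,h,F)\in I\}.$$

For each set $T$ in the system, there is a tame set $N_T$ such that
$$(b,F)\in\overline{N_T}\ \Longrightarrow\ F-b\notin CT,\quad\text{and the converse holds if }0\le F\le2b.\tag{7}$$
To see this, note that Presburger subsets of the subgroup $\{(b,0,F)\}\cong\mathbb Z^2$ are rational. Start from $\{(b,0,F)\mid|F|\le b,\ F\notin CT'\}$, chosen as follows:

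- if $T$ is a singleton or $\mathbb N$, take $T'=T$;
- for the squares, take $T'=\mathbb N$ and adjoin $V_1$;
- for the powers of two, take $T'=\{2,4,6,\dots\}$ and adjoin $V_2$.

Then apply $(b,h,F)\mapsto(b,h,F+b)$.

Next define
$$f_\gamma(a,b)=2Cab+\gamma(a-Cb^2).$$
Composing the first three automorphisms, with $j=\gamma$, gives
$$\Theta_\gamma(b,h,F)=\bigl(\gamma b+h,\ b,\ 2Cbh-F+\gamma Cb^2+\gamma(\gamma b+h)\bigr).$$
For tame $X$, put
$$\Phi_\gamma(X)=\Theta_\gamma(X)\,(1,0,\gamma)^*,\qquad\Phi^\pm_\gamma(X)=\Theta_\gamma(X)\,\{(1,0,\gamma\mp e)\mid0\le e\le\tfrac{3C}2\}^* .$$
Multiplying out, we find
$$\Phi^\pm_\gamma(X)=\bigl\{(a,b,f_\gamma(a,b)-(F\pm e))\ \big|\ (b,h,F)\in X,\ 0\le e\le\tfrac{3C}2(a-\gamma b-h)\bigr\},\tag{8}$$
and $\Phi_\gamma(X)$ is the part with $e=0$.

In (8) we have $a\ge(\gamma-1)b$, so
$$0\le b\le a/3,\qquad\gamma b\le4a/3.\tag{9}$$
The third coordinate therefore has absolute value at most $(\frac23+\frac19)Ca^2+O(a+1)$. So all three operators preserve tameness. Finally, put
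$$Y_\gamma=\Phi^-_\gamma(X^-)\cup\Phi^+_\gamma(X^+),\qquad E_j=\bigcup_\gamma\bigl(Y_\gamma\cup\Phi_\gamma(E_{j-1})\bigr)\quad(j\ge1).$$

#### 3.4.2 Decoding

Let $0\le b\le a/C$ and $F'=f_\gamma(a,b)-F$. If $|h|\le b$, then $a-\gamma b-h\ge2a/3$. So (8) gives, for tame $X$,
$$(b,F')\in\overline X\ \Longrightarrow\ (a,F)\in\overline{\Phi_\gamma(X)},\tag{10}$$
$$F'\in[-Cb^2-Ca,\ b^2+Ca]\setminus[0,b^2]\ \Longrightarrow\ (a,F)\in\overline{Y_\gamma}.\tag{11}$$
Call $(a,F)$ *$j$-clean* if $a\ge0$, $0\le F\le a^2$ and $(a,F)\notin\overline{E_j}$.

**Lemma 5.** *(i) If $(a,F)$ and $(a,\tilde F)$ are $j$-clean, then $|F-\tilde F|\le2a$. A $0$-clean pair satisfies $0\le F\le2a$.*

*(ii) If $j\ge1$ and $(a,F)$ is $j$-clean, there is an integer $b\in[0,a/C]$, determined by $a$ alone, such that $(b,f_\gamma(a,b)-F)$ is $(j-1)$-clean for every $\gamma$.*

*Proof.* We use induction on $j$. For $j=0$, statement (i) follows from the definition of $E_0$.

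Let $j\ge1$. We have $f_4(a,0)=4a$ and $f_4(a,\lfloor a/C\rfloor)\ge a^2-Ca$. Increasing $b\ge0$ by one increases $f_4(a,b)$ by at most $2Ca$. So the least $b\ge0$ with $f_4(a,b)-F\ge-Ca$ satisfies $b\le a/C$ and $|f_4(a,b)-F|\le Ca$.

Put $F'_\gamma=f_\gamma(a,b)-F$. By (11), $F'_4\in[0,b^2]$. If $F'_\gamma\in[0,b^2]$ and $\gamma<\Gamma$, then
$$F'_{\gamma+1}=F'_\gamma+a-Cb^2\in[-Cb^2,\ b^2+a].$$
By (11) again, $F'_{\gamma+1}\in[0,b^2]$. Together with (10), this shows that every $(b,F'_\gamma)$ is $(j-1)$-clean.

By induction, $|a-Cb^2|=|F'_5-F'_4|\le2b$. The intervals $[Cb^2-2b,\,Cb^2+2b]$ are pairwise disjoint, so $a$ determines $b$. This proves (ii).

The same $b$ therefore serves for $\tilde F$. By induction, $|F-\tilde F|=|F'_4-\tilde F'_4|\le2b\le2a$. ∎

#### 3.4.3 Proof of Theorem 3

For $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_k)$, let $\Phi_{\boldsymbol\gamma}=\Phi_{\gamma_1}\circ\dots\circ\Phi_{\gamma_k}$. For a form $\ell=\sum_i\ell_i\xi_i$ of the system, put $\boldsymbol\gamma(\ell)_i=\gamma^\circ+(-1)^{k-i}\ell_i$. Define the effectively rational sets
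$$R=(1,0,0)^*\mathbf z^*\langle\mathbf y\rangle,\qquad S=\Bigl(U\mathbf z\mathbf z^*\ \cup\ E_k\ \cup\bigcup_{(\ell,T)}\Phi_{\boldsymbol\gamma(\ell)}(N_T)\Bigr)\langle\mathbf y\rangle .$$
Membership in either set is independent of the second coordinate, and $\overline R=\mathbb N^2$.

Given $h_0,\dots,h_k$ and $F$, put
$$x_i=h_{i-1}-Ch_i^2,\qquad F^{\boldsymbol\gamma}_0=F,\qquad F^{\boldsymbol\gamma}_i=f_{\gamma_i}(h_{i-1},h_i)-F^{\boldsymbol\gamma}_{i-1}.$$
By the definition of $f_\gamma$,
$$F_k^{\boldsymbol\gamma(\ell)}=F_k^{\boldsymbol\gamma(0)}+\ell(x_1,\dots,x_k).\tag{12}$$
We show that $R\not\subseteq S$ if and only if the system has a solution.

**"Only if".** Let $(h_0,F)\in\overline R\setminus\overline S$. This pair is $k$-clean. Lemma 5 gives one sequence $h_1,\dots,h_k$, independent of $\boldsymbol\gamma$, such that $0\le h_i\le h_{i-1}/C$ and $0\le F_k^{\boldsymbol\gamma}\le2h_k$ for all $\boldsymbol\gamma$.

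By (7) and (10), $F_k^{\boldsymbol\gamma(\ell)}-h_k\in CT$ for each condition $(\ell,T)$. The trivial condition gives $F_k^{\boldsymbol\gamma(0)}=h_k$. So $\ell(x)\in CT$ by (12), and $\xi=x/C$ satisfies all conditions. We may assume that the system contains $\xi_i\in\mathbb N$ for every $i$, by writing each unknown as a difference of two. Then $\xi$ is integral.

**"If".** Let $\xi$ be a solution. Put $h_k=n$ and $h_{i-1}=Ch_i^2+C\xi_i$, and choose $F$ so that $F_k^{\boldsymbol\gamma(0)}=n$. As $n\to\infty$, we have for all $\boldsymbol\gamma$
$$F_k^{\boldsymbol\gamma}=n+O(1),\qquad F_i^{\boldsymbol\gamma}=(2C+o(1))\,h_ih_{i+1}\quad(i<k).$$
In particular, $0\le F_i^{\boldsymbol\gamma}=O(h_i^{3/2})$ for large $n$.

We first show that this chain has no other decoding. Fix $\boldsymbol\gamma$ and $i\ge1$, and write $a=h_{i-1}$, $b=h_i$ and $\gamma=\gamma_i$. Suppose that $(a,b',F^{\boldsymbol\gamma}_{i-1})$ lies in $\Phi_\gamma(X)$ or $\Phi^\pm_\gamma(X)$, where $X$ is one of the finitely many tame sets used above. Put $F'=f_\gamma(a,b')-F^{\boldsymbol\gamma}_{i-1}$. By (8),
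$$|F'|\le Cb'^2+\tfrac32Ca+O(b'+1).\tag{13}$$

By (9), $f_\gamma(a,b')\ge\frac23Cab'$ and $Cb'^2\le\frac13Cab'$. So $F^{\boldsymbol\gamma}_{i-1}\ge\frac13Cab'-O(a)$, which forces $b'=O(\sqrt a)$. Now
$$C(b'-b)\bigl(2a-\gamma(b+b')\bigr)=F'-F^{\boldsymbol\gamma}_i .$$
The right side is $O(a)$, so $b'=b+O(1)$ and $Cb'^2=a+o(a)$. By (13), the right side has absolute value at most $(1+\frac32C+o(1))a$. If $b'\ne b$, the left side has absolute value at least $(2C-o(1))a$. Since $C>2$, for large $n$ we conclude that $b'=b$ and $F'=F_i^{\boldsymbol\gamma}$.

This has two consequences:

- The pair $(h_{i-1},F^{\boldsymbol\gamma}_{i-1})$ is not in $\overline{Y_{\gamma_i}}$, because $0\le F^{\boldsymbol\gamma}_i\le h_i^2$.
- If this pair is in $\overline{\Phi_{\gamma_i}(X)}$, then $(h_i,F_i^{\boldsymbol\gamma})\in\overline X$.

At the last level, $(n,F_k^{\boldsymbol\gamma})\notin\overline{E_0}$ because $F_k^{\boldsymbol\gamma}\le2n$. Also $(n,F_k^{\boldsymbol\gamma(\ell)})\notin\overline{N_T}$ by (7) and (12). Finally, $0\le F\le h_0^2$. Hence $(h_0,0,F)\in R\setminus S$ for large $n$. ∎

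### 3.5 The classification

The following lemma is standard, and we include a proof.

**Lemma 6.** *A virtually polycyclic group that is not virtually abelian contains $H$, or contains $G_\lambda$ for an algebraic unit $\lambda$ that is not a root of unity.*

*Proof.* Every nonabelian torsion-free nilpotent group contains $H$. Indeed, take $x$ in the second center but not in the center, and take $y$ not commuting with $x$. Then $[x,y]$ is central and of infinite order, so $x$ and $y$ generate a copy of $H$.

By theorems of Hirsch and Mal'cev [15], our group has a torsion-free subgroup $G_0$ of finite index whose derived subgroup $N$ is nilpotent. If $N$ is nonabelian, we are done. So let $N\cong\mathbb Z^d$.

Suppose that some $t\in G_0$ acts on $N$ with an eigenvalue $\lambda$ that is not a root of unity. Then $\lambda$ is a unit. Choose a nonzero $x\in N$ annihilated by the minimal polynomial of $\lambda$, evaluated at this action. The module generated by $x$ is isomorphic to $\mathbb Z[\lambda]$. No nontrivial power of $t$ lies in $N$, since every such power acts nontrivially. So $x$ and $t$ generate $G_\lambda$.

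Otherwise, suitable powers of the generators of $G_0$ act unipotently on $N$. These actions commute, because $G_0/N$ is abelian. Together with $N$, these powers generate a nilpotent subgroup of finite index. It is nonabelian by assumption, so it contains $H$. ∎

*Proof of Theorem 1.* Let $G$ be virtually abelian, with a normal subgroup $\mathbb Z^k$ of finite index. By storing the current coset in the finite control, we can write any rational subset as $\bigcup_fX_ff$. Here $f$ ranges over coset representatives, and each $X_f\subseteq\mathbb Z^k$ is effectively rational. Presburger arithmetic then decides emptiness of Boolean combinations. Statements 2–6 follow from Proposition 1.

If $G$ is not virtually abelian, inclusion is undecidable by Lemma 6 and Theorems 2 and 3. Statements 2–5 then fail by Proposition 1(ii). ∎

The same argument gives the following corollary.

**Corollary 1.** *If observers over a finitely generated group are computable, then all its polycyclic subgroups are virtually abelian.*

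### 3.6 Illustrative examples

**Example 2.** Return to Example 1 with $2\cos\vartheta=(1-\sqrt{13})/2$. Then $\lambda=e^{i\vartheta}$ is a root of $X^4-X^3-X^2-X+1$. It is a unit with a real conjugate greater than $1$, so it is not a root of unity. The robot's poses form $G_\lambda$. Hence observers are uncomputable and WPD is undecidable, although the robot has only one step length and one turning angle.

**Example 3.** The same conclusions hold for the group of affine maps
$$\xi\mapsto\begin{pmatrix}2&1\\1&1\end{pmatrix}^n\xi+x,\qquad n\in\mathbb Z,\ x\in\mathbb Z^2.$$
More generally, every subgroup of $\mathrm{GL}_n(\mathbb Z)$ without a nonabelian free subgroup is virtually polycyclic, by the theorems of Tits [16] and Mal'cev [15]. Theorem 1 applies to all of these groups.

## 4 Conclusion

Among virtually polycyclic groups, computable observers and decidable weak periodic detectability occur exactly in the virtually abelian case. Within this class, the commutativity used in [17] is therefore necessary up to finite index. The same dichotomy holds for inclusion and equality of rational subsets.

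Two questions are not answered here. The first concerns solvable groups that are not polycyclic. The dichotomy fails there because of $\mathrm{BS}(1,q)$. Our mirror test needs both an expanding and a contracting complex embedding, so it does not cover $\mathbb Z[1/6]\rtimes_{3/2}\mathbb Z$.

The second concerns the strong notions of detectability. The self-composition of [17] needs only intersection tests for two rational subsets. These reduce to rational subset membership (see [13] for a survey), so the self-composition is computable over $H$ by [3]. Its boundary of computability therefore differs from that of the observer.
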